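# Residual Friction of a Standalone LuGre Observer under Model Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standalone LuGre observer of Odabaş and Morgül converges for any control input when its friction model is exact. We ask what friction is left after compensation when the model is wrong, assuming that the inertia and the viscous coefficient are known. We show that the residual is viscous rather than dry: it has a finite $L_2$ gain from the velocity for arbitrary errors in the other five parameters and for all constant observer gains of the prescribed signs. If the ratio of bristle stiffness to bristle damping is known, we compute exactly the infimum of this gain over the observer gains. When the only error is a factor $\beta\le2$ in the Stribeck curve, the least gain and the least shortage of passivity both equal $\sigma_1|1-1/\beta|F_s/F_c$, and explicit finite gains attain them. Hence undercompensation can also inject energy, and high gain does not prevent it. Every PD controller whose derivative gain exceeds the shortage regulates globally, without offset or limit cycle. With the explicit gains, this threshold is sharp for $1<\beta\le2$ when there is no Stribeck effect.

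## 1 Introduction

Dry friction does not vanish as the velocity tends to zero. Therefore, a PD controller generally stops a mechanism short of its target, and integral action may replace this offset by hunting. A common remedy is to add a friction estimate to the control input. The LuGre model [2] is often chosen for this purpose, since one internal state describes presliding, stiction and the Stribeck effect. However, its parameters drift with load, temperature and wear, so the compensation is never exact.

Inexact compensation has been studied from several directions. For instance, [3] designs a controller that reduces the oscillations caused by overcompensation, and [4] examines model errors in observer-based LuGre compensation. For static friction laws under PD control, [5] shows that undercompensation leads to steady-state errors and overcompensation to limit cycles. The adaptive schemes of [6, 7] for LuGre friction and of [8] for a static law handle unknown parameters, but their tracking results concern particular control laws. Alternatively, [9] proves asymptotic stability with model-free observers of sufficiently high gain, assuming that friction is constant during stiction. In its LuGre simulations at low gain, one observer oscillates and the other, which is passive in stiction, leaves an offset. More recently, [10] analyzes a reduced-order observer for a nominal presliding model. The closest exact result that we know concerns uncompensated friction: Barabanov and Ortega [11] prove that the LuGre model is passive if and only if its viscous coefficient is at least $\sigma_1(F_s/F_c-1)$.

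Odabaş and Morgül [1] proposed a LuGre observer that is corrected by a velocity estimation error instead of a tracking error. It is *standalone*, meaning that its error dynamics do not involve the control input. They discuss misidentified parameters as a motivation, but their analysis assumes an exact model. Our starting point is that the standalone property survives a wrong friction model. The difference between true and estimated friction is then a friction law in its own right, driven by the velocity alone. We ask how large this law is, how much energy it can produce, and which gains are best. When the ratio of the two bristle coefficients is known, we find its least possible $L_2$ gain for any error in the Stribeck parameters. Unless these coefficients are underestimated, we also find its least shortage of passivity, which is a counterpart of the constant in [11] for compensated friction. We are not aware of earlier exact results of this kind for a friction observer. The resulting regulation theorem keeps the full stiction dynamics and needs neither adaptation nor high observer gain.

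Section 2 states the problem. Section 3 treats the uncorrected and standalone observers, optimizes the gains, and closes the loop. Section 4 evaluates the results for the parameters of [1], and Section 5 concludes.

## 2 Problem Formulation

We consider a body with position $\theta$ and measured velocity $w=\dot\theta$:
$$J\dot w=-F+u,\qquad \dot z=w-\sigma_0\frac{|w|}{h(w)}z,\qquad F=\sigma_0z+\sigma_1\dot z+F_vw,\tag{1}$$
$$h(w)=F_c+(F_s-F_c)e^{-(w/w_s)^2}.\tag{2}$$
Here $J,\sigma_0,\sigma_1,w_s>0$ and $0<F_c\le F_s$. As usual, the deflection starts in the invariant interval $|\sigma_0z|\le F_s$.

The designer knows $J$ and $F_v$, but has only estimates $\hat\sigma_0,\hat\sigma_1,\hat w_s>0$ and $0<\hat F_c\le\hat F_s$ of the other parameters. Let $\hat h$ be the corresponding curve (2). The observer of [1] becomes
$$\dot{\hat z}=w-\hat\sigma_0\frac{|w|}{\hat h(w)}\hat z+K_1e_w,\qquad J\dot{\hat w}=-\hat F+u+K_2e_w,\tag{3}$$
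where $e_w=w-\hat w$ and $\hat F=\hat\sigma_0\hat z+\hat\sigma_1\dot{\hat z}+F_vw$. We call constant gains with $K_1<0<K_2$ *admissible*. These are the gains produced by the exponentially stable design in [1, Lemma 6].

With $u=\hat F+v$, we have $J\dot w=v-e_f$, where $e_f=F-\hat F$ is the *residual friction*. To describe it, let
$$\lambda=\frac{\sigma_0}{\sigma_1},\qquad \hat\lambda=\frac{\hat\sigma_0}{\hat\sigma_1},\qquad \kappa=-\frac{\hat\sigma_1K_1}{J},\qquad b=\frac{K_2}{J},$$
$$Z=\sigma_0z,\qquad \hat Z=\hat\sigma_0\hat z,\qquad E=Z-\hat Z,\qquad y=-\hat\lambda Je_w,$$
and put $\phi=w-|w|Z/h(w)$ and $\hat\phi=w-|w|\hat Z/\hat h(w)$. Then (1) and (3) give
$$\dot Z=\sigma_0\phi,\qquad \dot{\hat Z}=\hat\sigma_0\hat\phi+\kappa y,\qquad \dot y=\hat\lambda e_f-by,\qquad e_f=E+\frac{\dot Z}{\lambda}-\frac{\dot{\hat Z}}{\hat\lambda}.\tag{4}$$
This system has input $w$ and output $e_f$, and it does not contain $u$.

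Write $\langle f,g\rangle_T=\int_0^Tfg\,dt$ and $\|f\|_T^2=\langle f,f\rangle_T$. We define the *gain* and the *shortage of passivity* of the residual by
$$\gamma=\sup\limsup_{T\to\infty}\frac{\|e_f\|_T}{\|w\|_T},\qquad d=\sup\limsup_{T\to\infty}\frac{-\langle e_f,w\rangle_T}{\|w\|_T^2}.\tag{5}$$
The suprema run over all initial states and all locally absolutely continuous $w\notin L_2$. Each such velocity is produced by some input $u$, and no bound on speed or acceleration is imposed.

Both numbers have the units of viscous damping, and $d\le\gamma$. Dry friction has $\gamma=\infty$. The number $d$ is the damping needed to absorb, in the long run, the energy that the residual can produce. Our aim is to determine how small $\gamma$ and $d$ can be made.

## 3 Observer Structures under Model Errors

### 3.1 The Natural Observer

For $K_1=0$, the estimate is an uncorrected copy of the model, called the natural observer in [1]. In this case, no finite damping covers a stiction error of either sign.

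**Lemma 1.** *If $K_1=0$, $\hat\sigma_0=\sigma_0$ and $\hat F_s\ne F_s$, then $d=\gamma=\infty$.*

*Proof.* Take a smooth periodic motion back and forth over a distance $L$, and slow it down until $|w|\le w_0$. As a function of the distance travelled, $Z$ obeys $Z'=\sigma_0(\operatorname{sgn}w-Z/h(w))$. As $w_0\to0$, its periodic solution tends to the one for $h\equiv F_s$. Solving that linear equation shows that $\oint Z\,d\theta\to\mathcal A(F_s)$, where
$$\mathcal A(f)=2fL-\frac{4f^2}{\sigma_0}\tanh\frac{\sigma_0L}{2f}.$$
Likewise, $\oint\hat Z\,d\theta\to\mathcal A(\hat F_s)$.

We have $\mathcal A(f)\sim2fL$ as $L\to\infty$ and $\mathcal A(f)\sim\sigma_0^2L^3/(6f)$ as $L\to0$. Hence $\mathcal A(F_s)<\mathcal A(\hat F_s)$ for large $L$ if $\hat F_s>F_s$, and for small $L$ if $\hat F_s<F_s$. Over one period, both $\int w^2$ and the work of the last two terms of $e_f$ are $O(w_0)$. Letting $w_0\to0$ gives $d=\infty$. ∎

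### 3.2 The Standalone Observer

The correction terms change this picture for every model error.

**Lemma 2.** *Let the gains be admissible. Then the state of (4) is bounded uniformly in $w$, and*
$$|E(t)|+|y(t)|+|e_f(t)|\le C\Big(|w(t)|+e^{-\mu t}+\int_0^te^{-\mu(t-t')}|w(t')|\,dt'\Big),\tag{6}$$
*where $\mu>0$ and $C$ do not depend on $w$. The state bound and $C$ may depend on the initial state. Moreover, $\gamma<\infty$.*

*Proof.* Let $x=\operatorname{sgn}(\hat Z)\max\{|\hat Z|-\hat F_s,0\}$. Since $\hat h\le\hat F_s$, we have $x\hat\phi\le0$. Let $\xi=y+\hat Z-\hat\lambda Z/\lambda$, so that $\dot\xi=\hat\lambda E-by$. Since $|Z|\le F_s$, we have $y=\xi-x+O(1)$ and $E=-x+O(1)$. For $V=\frac{b+\hat\lambda}{2\kappa}x^2+\frac12\xi^2$, it follows that
$$\dot V\le(b+\hat\lambda)xy+\xi(\hat\lambda E-by)=-\hat\lambda x^2-b(x-\xi)^2+O(|x|+|\xi|).$$
The constants depend only on the parameters and the gains. Thus the state is bounded uniformly in $w$, and its ultimate bound is also independent of the initial state. In particular, $|\phi|+|\hat\phi|\le C_1|w|$.

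Next, (4) can be written as
$$\begin{pmatrix}\dot E\\ \dot y\end{pmatrix}=\begin{pmatrix}0&-\kappa\\ \hat\lambda&-b-\kappa\end{pmatrix}\begin{pmatrix}E\\ y\end{pmatrix}+\begin{pmatrix}\sigma_0\phi-\hat\sigma_0\hat\phi\\ \hat\lambda(\sigma_1\phi-\hat\sigma_1\hat\phi)\end{pmatrix},$$
with $e_f=E-\kappa y/\hat\lambda+\sigma_1\phi-\hat\sigma_1\hat\phi$. The matrix is Hurwitz, which gives (6). Once the ultimate bound is reached, we may restart (6) with a constant independent of the initial state. Young's convolution inequality then gives $\gamma<\infty$. ∎

By (6), a slow motion over a fixed distance contributes little to $\int w^2$ and $\int e_fw$. Hence the bristles can be preloaded almost for free, and this yields lower bounds. We call $(Z,\hat Z,y)=(\zeta,\zeta,0)$ the *rest state* of level $\zeta$. A *test* is a nonzero piecewise constant velocity on an interval $[0,T]$, applied to (4) from the rest state of level $F_s$ or $-F_s$.

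**Lemma 3.** *For admissible gains, every test satisfies*
$$\gamma\ge\|e_f\|_T/\|w\|_T,\qquad d\ge-\langle e_f,w\rangle_T/\|w\|_T^2.$$

*Proof.* By symmetry, let the level be $F_s$, and fix $\varepsilon>0$. By continuous dependence, we may replace the velocity by a smooth one vanishing at both ends, and start anywhere in a small neighborhood of the rest state, while changing each of $\int w^2$, $\int e_fw$ and $\int e_f^2$ by less than $\varepsilon$.

We repeat this motion indefinitely, with a return phase after each repetition. In the return phase the body waits, creeps forward smoothly over a distance $L$ at speed at most $w_0$, and waits again. During the creep, $dZ/d\theta=\sigma_0(1-Z/h(w))$ with $h(w_0)\le h(w)\le F_s$. For a fixed large $L$ and all small $w_0$, this brings $Z$ as close to $F_s$ as required, from any starting value. By (6), a long second wait then returns the state to the chosen neighborhood.

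If the first wait is long enough, (6) gives $|e_f|\le C'w_0$ during the creep, with $C'$ independent of $w_0$ and of the cycle. Thus the return phase adds at most $(1+C')Lw_0$ to $\int(w^2+|e_fw|)$, and we make this less than $\varepsilon$. It can only increase $\int e_f^2$. Evaluating (5) at the ends of the cycles and letting $\varepsilon\to0$ proves the claim. ∎

### 3.3 Optimal Gains

In this subsection, we assume that the ratio of the bristle coefficients is known:
$$\hat\sigma_0=\alpha\sigma_0,\qquad \hat\sigma_1=\alpha\sigma_1,\qquad\alpha>0.\tag{7}$$
The estimates $\hat F_c,\hat F_s,\hat w_s$ remain arbitrary. Define
$$\chi=\frac{F_s}{F_c},\qquad r=\frac{\alpha F_c}{\hat F_c},\qquad k_a(\tau)=are^{-r\tau}-e^{-\tau},\qquad I(\tau)=\int_0^\tau|k_\alpha(\tau')|\,d\tau',$$
$$M=\sup_{\tau\ge0}\big\{\chi|k_1(\tau)|+I(\tau)\big\},\qquad N=F_s\sup_w\Big|\frac{\alpha}{\hat h(w)}-\frac1{h(w)}\Big|,\qquad \Gamma=\max\{M,N\}.\tag{8}$$

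Let $\psi=\phi-\alpha\hat\phi$. From (4), we obtain
$$e_f=\sigma_1\psi+E-\frac{\kappa}{\lambda}y=E+\frac{\dot E}{\lambda},\qquad \dot E=\sigma_0\psi-\kappa y.\tag{9}$$
Now put $X=(Z,\hat Z)^\top$, $A=\operatorname{diag}(1,r)$, $B=(1,\alpha)^\top$ and $c=(-1,r)$. Then
$$ce^{-A\tau}B=k_\alpha(\tau),\qquad ce^{-A\tau}(1,1)^\top=k_1(\tau).$$
Separating the Stribeck terms in (4) gives
$$\dot X=\frac{\sigma_0|w|}{F_c}\big(BF_c\operatorname{sgn}w-AX\big)+\delta+\kappa(0,y)^\top,\tag{10}$$
$$\delta_1=\sigma_0|w|\Big(\frac1{F_c}-\frac1h\Big)Z,\qquad \delta_2=\alpha\sigma_0|w|\Big(\frac1{\hat F_c}-\frac1{\hat h}\Big)\hat Z.$$
By (2), $|\delta|\le C|X|$ with $C$ independent of $w$ and of the gains. We will use two expressions for $\psi$, one at low speed and one at high speed:
$$\psi=(1-\alpha)w+|w|Z\Big(\frac\alpha{\hat h}-\frac1h\Big)-\frac{\alpha|w|}{\hat h}E,\tag{11}$$
$$\psi=(1-\alpha)w+\frac{|w|}{F_c}cX+\frac{\delta_1-\delta_2}{\sigma_0}.\tag{12}$$

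The choice $b=\lambda$ is special. The variable $p=y-E$ then satisfies $\dot p=-\lambda p$, and
$$(0,y)^\top=P_0-X,\qquad P_0=Z(1,1)^\top+(0,p)^\top.\tag{13}$$
Thus the correction pulls $X$ toward a rest state at a fixed rate in time, while the first term of (10) acts at a fixed rate in distance. The next lemma bounds every mixture of these two actions.

**Lemma 4.** *Let $\dot X=\ell(t)(BU(t)-AX)+\kappa(P(t)-X)$, where $\kappa>0$, the functions $\ell\ge0$ and $P$ are locally bounded, and $|U|\le U_0$. Then*
$$\limsup_{t\to\infty}|cX(t)|\le\limsup_{t\to\infty}\ \sup_{\tau\ge0}\big\{U_0I(\tau)+|ce^{-A\tau}P(t)|\big\}.$$

*Proof.* Fix $t$ and let $\tau(t')=\int_{t'}^t\ell$. Variation of constants gives
$$cX(t)=e^{-\kappa t}ce^{-A\tau(0)}X(0)+\int_0^te^{-\kappa(t-t')}\big[\ell\,k_\alpha(\tau)U+\kappa\,ce^{-A\tau}P\big]dt'.$$
We have $\ell|k_\alpha(\tau)|=-\frac{d}{dt'}I(\tau(t'))$ and $0\le I\le1+\alpha$. Taking absolute values and integrating this term by parts, we get
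$$|cX(t)|\le Ce^{-\kappa t}+\int_0^t\kappa e^{-\kappa(t-t')}\big[U_0I(\tau(t'))+|ce^{-A\tau(t')}P(t')|\big]dt'.$$
The kernel has mass at most one, and its mass on any fixed interval tends to zero. ∎

**Theorem 1.** *Assume (7). For all admissible gains,*
$$\gamma\ge\sigma_1\big(|\alpha-1|+\Gamma\big),\qquad d\ge\sigma_1\big(\alpha-1+\Gamma\big).\tag{14}$$
*The first bound is the infimum of $\gamma$ over the admissible gains. It is approached with $K_2=J\sigma_0/\sigma_1$ as $K_1\to-\infty$. If $\alpha\ge1$, it is also the infimum of $d$.*

*Proof.* We use two families of tests and then prove a matching upper bound.

*Short tests.* Apply a constant speed $w_0>0$ from the rest state of level $\pm F_s$. By (9) and (11), as the duration tends to zero, $e_f/w$ tends uniformly to
$$\sigma_1\Big[1-\alpha\pm F_s\Big(\frac{\alpha}{\hat h(w_0)}-\frac1{h(w_0)}\Big)\Big].$$
Both signs are available, so Lemma 3 gives (14) with $N$ in place of $\Gamma$.

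*Fast tests.* Fix $\tau$ and start from the level $\pm F_s$ that has the sign of $k_1(\tau)$. While $\tau'=\sigma_0Wt/F_c$ runs through $[0,\tau]$, apply $w=\pm W$ with the sign of $k_\alpha(\tau-\tau')$. Here zero counts as positive, and there is at most one switch. This stage lasts $O(1/W)$, and $\delta$ and $y$ are bounded independently of $W$ by Lemma 2. Hence (10) shows that it ends with $cX=F_cm$, where
$$m=\chi|k_1(\tau)|+I(\tau)+O(1/W).$$

Now fix $W$ and append a pulse $w=\pm W_1$ of duration $W_1^{-3/2}$. During the pulse, $X$ changes by $O(W_1^{-1/2})$. By (9) and (12), $e_f/w$ therefore tends uniformly to $\sigma_1(1-\alpha\pm m)$ as $W_1\to\infty$. The pulse contributes $W_1^{1/2}$ to $\int w^2$, so the first stage becomes negligible in Lemma 3. Letting $W\to\infty$ and maximizing over $\tau$ gives (14) with $M$ in place of $\Gamma$.

*Upper bound.* Let $b=\lambda$ and $\kappa\ge\lambda$. By (9), up to exponentially decaying terms, $E$ and $e_f$ are obtained from $\psi$ through the filters $\sigma_0/(s+\kappa)$ and $\sigma_1(s+\lambda)/(s+\kappa)$. Therefore, as $T\to\infty$,
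$$\|E\|_T\le\frac{\sigma_0}\kappa\|\psi\|_T+O(1),\qquad \|e_f\|_T\le\sigma_1\|\psi\|_T+O(1).\tag{15}$$

Below, $C$ denotes constants independent of $\kappa$ and of the trajectory. In the equation $\dot{\hat Z}=\hat\sigma_0\hat\phi+\kappa(Z+p-\hat Z)$, we have $\hat Z\hat\phi\le0$ for $|\hat Z|\ge\hat F_s$. Hence $\limsup|\hat Z|\le\max\{F_s,\hat F_s\}$, and eventually $|\delta|\le C$. Apply Lemma 4 to (10) and (13), with $U_0=F_c$ and $P=P_0+\delta/\kappa$. Since $|Z|\le F_s$ and $p\to0$, eventually $|cX|\le F_cM+C/\kappa$.

Use (11) when $|w|\le\sqrt\kappa$ and (12) otherwise. For all large $t$, this yields
$$|\psi|\le\big(|\alpha-1|+\Gamma+C\kappa^{-1/2}\big)|w|+C\kappa^{1/2}|E|.$$
By (15), the last term has norm at most $C\kappa^{-1/2}\|\psi\|_T+O(1)$, which can be absorbed into the left side for large $\kappa$. Hence
$$\gamma\le\sigma_1(|\alpha-1|+\Gamma)+O(\kappa^{-1/2}).$$
For $\alpha\ge1$, the two bounds in (14) coincide, and $d\le\gamma$ gives the last claim. ∎

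**Remark 1.** If the bristle coefficients are exact and $\hat h\ne h$, then $d\ge\sigma_1N>0$ for all admissible gains. Thus underestimating friction does not make the residual passive. At rest, the observer learns the true bristle force. A model with a lower friction level then predicts too much bristle damping when the contact unloads, and the compensation overcorrects. Also, if $\alpha\to0$ with $\hat h$ fixed, then $\Gamma\to\chi$, and the bound on $d$ tends to the constant $\sigma_1(\chi-1)$ of [11].

In several important cases, large gains are unnecessary. We call
$$K_1=-\frac{J\hat\sigma_0}{\hat\sigma_1^2},\qquad K_2=\frac{J\hat\sigma_0}{\hat\sigma_1}\tag{16}$$
the *matched gains*. They give $\kappa=b=\hat\lambda$ and use only the designer's data. We now let $\hat h=\beta h$, which models a change of normal load, so that $r=\alpha/\beta$. One case below requires a narrow Stribeck peak, in the sense that
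$$\sigma_1|w|\Big(\frac1{F_c}-\frac1{h(w)}\Big)\le1\quad\text{for all }w.\tag{17}$$

**Theorem 2.** *Assume (7), (16) and $\hat h=\beta h$. Then*
$$e_f=\nu(t)w-p(0)e^{-\lambda t}\tag{18}$$
*with a bounded coefficient $\nu$. Equality holds in both bounds of (14), with $\Gamma=M$, in each of the following cases:*

*(a) $F_s=F_c$;*

*(b) $\alpha=1$ and $\beta\le2$, where $M=\chi|1-1/\beta|$;*

*(c) $\beta=\alpha$ and (17) holds, where $M=|\alpha-1|$.*

*Moreover, for $\alpha=1$ and any $\beta\ne1$,*
$$d\le\gamma\le\sigma_1\frac{F_s}{F_c}\Big|1-\frac1\beta\Big|\max\big\{1,\,2\beta^{-1/(\beta-1)}\big\},\tag{19}$$
*with equality throughout in cases (a) and (b). The maximum equals one exactly when $\beta\le2$.*

*Proof.* For $\kappa=\lambda$, (9) reads $e_f=\sigma_1\psi-p$. This is (18) with
$$\nu=\sigma_1\Big(1-\alpha+\frac{cX\operatorname{sgn}w}{h(w)}\Big).$$
In this setting, $N=\chi|r-1|=\chi|k_1(0)|\le M$. Hence equality in (14) follows once we show that
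$$\limsup_{t\to\infty}|cX|\le F_cM.\tag{20}$$

Since the two curves are proportional, (4) gives
$$\dot X=\ell\big(Bh\operatorname{sgn}w-AX\big)+\lambda(P_0-X),\qquad \ell=\sigma_0|w|/h.$$
Lemma 4 with $U_0=F_s$ yields
$$\limsup|cX|\le F_sM_0,\qquad M_0=\sup_{\tau\ge0}\{|k_1(\tau)|+I(\tau)\}.\tag{21}$$
In case (a), this is (20).

Next, let $\alpha=1$. If $r=1$, then $M_0=M=0$. Otherwise, put $g=k_1/(r-1)$ and
$$G(\tau)=\int_0^\tau g=\frac{e^{-\tau}-e^{-r\tau}}{r-1}.$$
Then $g+G=e^{-r\tau}$. The function $g$ changes sign once, from positive to negative, at $\tau_0=\ln r/(r-1)$. Thus $|g(\tau)|+\int_0^\tau|g|$ equals $e^{-r\tau}$ for $\tau\le\tau_0$ and $2e^{-r\tau_0}-e^{-r\tau}$ afterwards. Since $r=1/\beta$, we obtain
$$M_0=|r-1|\max\{1,2\beta^{-1/(\beta-1)}\}.$$
Together with (21), this proves (19). The function $\ln\beta/(\beta-1)$ is strictly decreasing and equals $\ln2$ at $\beta=2$, so the maximum is one exactly when $\beta\le2$. In that case, $\chi|r-1|\le M\le\chi M_0=\chi|r-1|$, which proves (b).

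In case (c), we have $r=1$, $k_1=0$ and $k_\alpha=(\alpha-1)e^{-\tau}$, so $M=|\alpha-1|$. Apply Lemma 4 with the same $\ell$, but with
$$U=F_c\operatorname{sgn}w,\qquad P=P_0+\sigma_1w(1-F_c/h)B.$$
By (17), the coefficient of $B$ has modulus at most $F_c$. Since $I+|k_\alpha|=|\alpha-1|$, (20) follows. ∎

We can now decide when the residual has no shortage, so that any positive controller damping suffices.

**Corollary 1.** *Assume (7) and $\hat h=\beta h$.*

1. *If $F_s=F_c$, some admissible gains give $d\le0$ if and only if $\alpha\le1$ and $\alpha/(2-\alpha)\le\beta\le\alpha$.*
2. *If $F_s>F_c$ and (17) holds, some admissible gains give $d\le0$ if and only if $\beta=\alpha\le1$.*

*Whenever such gains exist, the matched gains are among them.*

*Proof.* By (14), $d\le0$ requires $M\le1-\alpha$, and hence $\alpha\le1$. Using $I(\tau)\ge-\int_0^\tau k_\alpha$, we find
$$\chi|k_1|+I-(1-\alpha)\ge\alpha e^{-r\tau}-e^{-\tau}+\chi|re^{-r\tau}-e^{-\tau}|.\tag{22}$$
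The right side is positive for large $\tau$ if $r<1$, and also if $r>1$ and $\chi>1$. For $\chi=1$, it is positive at $\tau=0$ if $r>2-\alpha$. This proves necessity in both cases.

Conversely, let $\chi=1$ and $1\le r\le2-\alpha$. Then $\alpha r\le1$, so $k_\alpha\le0$ and (22) is an equality. Its right side is the larger of $(\alpha+r)e^{-r\tau}-2e^{-\tau}$ and $(\alpha-r)e^{-r\tau}$, and both are nonpositive. Theorem 2(a) gives $d\le0$. Sufficiency in the second case is Theorem 2(c). ∎

Thus, with a Stribeck effect, deliberate undercompensation should scale the bristle coefficients and the friction level by the same factor.

**Remark 2.** The upper bounds on $\gamma$ in cases (a) and (b) tolerate an error in the ratio. Keep $\hat\sigma_0=\alpha\sigma_0$, $\hat h=\beta h$ and (16), but let $\rho=\hat\lambda/\lambda$ be arbitrary. Then (4) gives
$$\dot p=-\hat\lambda p+(\rho-1)\dot Z,\qquad \hat\lambda e_f=\sigma_0\psi+\dot p.$$
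Hence $\limsup|p|\le2|\rho-1|F_s$ and $\|\dot p\|_T\le|\rho-1|\sigma_0(1+\chi)\|w\|_T+O(1)$. Lemma 4 adds at most $r\limsup|p|$ to (21). Therefore,
$$\gamma\le\frac{\sigma_1}{\rho}\Big[|\alpha-1|+M+|\rho-1|(1+\chi+2r\chi)\Big].$$

### 3.4 Friction Compensation

We now close the loop with a constant reference and the PD law
$$u=\hat F-K_p(\theta-\theta_{ref})-K_dw,\qquad K_p,K_d>0.\tag{23}$$

**Theorem 3.** *Consider (1), (3) and (23).*

1. *Let the five estimated friction parameters be arbitrary and the gains admissible. If $K_d>d$, then $\theta\to\theta_{ref}$, $w\to0$ and $e_f\to0$ for every $K_p$ and every initial state. In cases (a)–(c) of Theorem 2, the convergence is exponential.*
2. *Assume (16), $\hat\sigma_0=\sigma_0$ and $\hat\sigma_1=\sigma_1$. If $K_d<\sigma_1F_c(1/F_s-1/\hat F_s)$, then there is an $L>0$ such that, for every sufficiently small $K_p$, some solution reaches both $\theta_{ref}+L$ and $\theta_{ref}-L$ at arbitrarily large times.*

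*For matched gains with $\alpha=1$, $F_s=F_c$, $\hat h=\beta h$ and $1<\beta\le2$, the two thresholds coincide at $K_d=\sigma_1(1-1/\beta)$.*

*Proof.* Let $\theta_{ref}=0$, so that
$$J\dot w=-K_p\theta-K_dw-e_f.\tag{24}$$
By Lemma 2, the state of (4) is bounded and $|e_f|\le C(1+|w|)$. Hence solutions exist for all time.

*Part 1.* The energy $V=\frac12Jw^2+\frac12K_p\theta^2$ satisfies
$$V(T)=V(0)-K_d\|w\|_T^2-\langle e_f,w\rangle_T.$$
If $w\notin L_2$, then $K_d>d$ forces $V\to-\infty$, which is impossible. Thus $w\in L_2$, and (6) gives $e_f\in L_2$. It follows that $V$ converges and $\dot w$ is bounded. Barbalat's lemma gives $w\to0$, and (6) gives $e_f\to0$. Then $\theta$ converges because $V$ does, and its limit is zero by (24).

In cases (a)–(c), (18) turns (24) into
$$J\ddot\theta+(K_d+\nu(t))\dot\theta+K_p\theta=p(0)e^{-\lambda t}.$$
By (20), the damping eventually lies between two positive constants. For small $\varepsilon>0$, the function $V+\varepsilon\theta w$ is then a strict quadratic Lyapunov function for the unforced equation. Exponential convergence follows.

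*Part 2.* Start with $w=Z=\hat Z=y=0$. Then $p\equiv0$, and $|\hat Z|\le\hat F_s$ for all time because $\hat F_s>F_s$. Also, $e_f=\sigma_1\psi$, $|e_f|\le C|w|$ and $\dot E=\lambda(e_f-E)$. The constants below do not depend on $K_p$.

For $w>0$, define
$$\omega=w\exp\Big(\frac{\sigma_1E}{J\lambda\hat F_s}\Big).$$
Then $c_0\le\omega/w\le1/c_0$ for some $c_0>0$. Let $\Delta=1/F_s-1/\hat F_s$. By (11), $e_f/w=-\sigma_1\Delta Z-\sigma_1E/\hat F_s+O(w)$. The exponential factor cancels the term in $E$, and (24) gives
$$J\frac{d\omega}{d\theta}=\frac\omega w\Big[\sigma_1\Delta Z-K_d-\frac{K_p\theta}{w}+O(w)\Big].\tag{25}$$

Choose $Z_0\in(0,F_c)$ such that $3\eta:=\sigma_1\Delta Z_0-K_d>0$. In forward motion, $dZ/d\theta\ge\sigma_0(1-Z_0/F_c)$ whenever $Z\le Z_0$. Hence $Z\ge Z_0$ after a fixed distance $L_0$, for as long as the motion stays forward. Choose $\omega_1>0$ so that the $O(w)$ term in (25) has modulus at most $\eta$ for $\omega\le\omega_1$. Finally, let
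$$L=L_0+\frac{J\omega_1}{c_0\eta},\qquad K_p\le\frac{\eta c_0\omega_1}{L}.$$

Suppose that $w=0$ at a point $\theta\le-L$. While $\theta<0$, we have $J\dot w\ge K_p|\theta|-C|w|$. So the body moves forward, and it can neither stop at nor converge to a negative position. On $L_0-L\le\theta<0$, (25) gives $d\omega/d\theta\ge2c_0\eta/J$ whenever $\omega\le\omega_1$. Thus $\omega$ reaches $\omega_1$ before $\theta=0$. Afterwards, whenever $\omega=\omega_1$ and $\theta\le L$, the bracket in (25) is at least $\eta$. Hence $\omega\ge\omega_1$ until the body passes $\theta=L$.

The body must then stop. Suppose instead that $w>0$ forever. Since $E$ is bounded, the identity
$$\frac d{dt}(Jw+E/\lambda)=-K_p\theta-K_dw-E$$
excludes $\theta\to\infty$. Then $w$ and $e_f$ are integrable, and (24) with $\theta\ge L$ gives $w\to-\infty$, a contradiction.

So $w=0$ at some point $\theta\ge L$. The system is odd, and the argument used only $p=0$ and the bounds on $Z$ and $\hat Z$. It therefore repeats in the opposite direction, and so on indefinitely. Taking $\theta(0)=-L$ proves Part 2. The last assertion follows from Theorem 2(b). ∎

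**Remark 3.** The gain $\gamma$ also bounds tracking errors. Let a linear controller stabilize the frictionless loop, let $w^\circ\notin L_2$ be the velocity in that loop, and let $S$ be its transfer function from input disturbance to velocity. With compensated friction, $w=w^\circ-Se_f$. If $q=\gamma\|S\|_\infty<1$, the usual small-gain argument gives
$$\limsup_{T\to\infty}\frac{\|w-w^\circ\|_T}{\|w^\circ\|_T}\le\frac{q}{1-q}.$$
This bound on the relative error does not deteriorate at low speed.

## 4 Numerical Example

We evaluate the formulas above for the parameters of [1]; no simulation is involved. In SI units, these are $J=0.0022$, $\sigma_0=260$, $\sigma_1=0.6$, $F_c=0.285$, $F_s=0.335$ and $w_s=0.01$. The left side of (17) is below $0.002$. For $\alpha=1$, the matched gains are $K_1\approx-1.59$ and $K_2\approx0.953$, whereas [1] uses $K_1=-10.24$ and $K_2=22$.

To compare them, note that at a constant speed $w>0$, system (4) has an equilibrium with
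$$e_f=\frac{(h(w)-\hat h(w))\,w}{w+\hat h(w)|K_1|/K_2}.$$
For $\hat h=\beta h$, letting $w\to0$ gives $\gamma\ge|1-1/\beta|K_2/|K_1|$. The same bound holds for $d$ when $\beta>1$.

**Table 1.** Gain $\gamma$ of the residual, in N·m·s/rad, for $\alpha=1$ and $\hat h=\beta h$.

| $\beta$ | Natural observer | Gains of [1], lower bound | Matched gains, optimal ($d=\gamma$) |
|---|---|---|---|
| 0.8 | $\infty$ | 0.537 | 0.176 |
| 1.25 | $\infty$ | 0.429 | 0.141 |
| 1.5 | $\infty$ | 0.716 | 0.235 |
| 2 | $\infty$ | 1.074 | 0.353 |

Although the matched gains are much smaller, they reduce $\gamma$ by a factor of more than three. At zero reference, the PI velocity controller of [1] has the form (23) with $K_d=1.6$. By (19) and Theorem 3, with matched gains it brings the body to rest for every $\beta\ge0.31$, however large the overestimate.

## 5 Conclusion

With known inertia and viscous coefficient, the standalone observer turns any error in the remaining LuGre parameters into a residual of finite gain. A PD controller with enough damping then has neither offset nor limit cycle. When the ratio of the bristle coefficients is known, the infimum of the gain is $\sigma_1(|\alpha-1|+\Gamma)$. The matched gains attain it in the three cases of Theorem 2, which include a pure level error by any factor $\beta\le2$.

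Three values are not determined here: the least gain when the bristle ratio is wrong, the least shortage for $\alpha<1$ outside Theorem 2, and the exact PD threshold beyond the case settled in Theorem 3. Also, the tests behind (14) use abrupt changes of speed, so smaller constants may hold under an acceleration limit.
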